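# Asynchronous Multi-Agent Optimization with Disagreeing Dual Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cloud-based primal-dual method of Hale, Nedić and Egerstedt requires all agents to hold the same dual variable. We ask what the agents compute when they hold different ones. For every assignment of dual values, every coupling graph and every bound on the curvature of the constraints, we find an exact threshold for the Tikhonov regularization parameter. Above it, the primal iteration converges linearly to a unique point on every convex problem. This holds under random asynchrony, and under arbitrary delays when couplings are pairwise. Below it, the iteration can reproduce any smooth dynamical system, and locating a rest point is PPAD-hard even for quadratic data. The threshold is controlled by the squared differences between the square roots of *neighboring* agents' multipliers, with a sharp constant that does not depend on the network. Distant agents may therefore disagree by any amount.

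## I. Introduction

Teams of robots, power grids and communication networks often coordinate through prices placed on shared constraints. In the architecture of Hale, Nedić and Egerstedt [1], a slow cloud computer sets these prices. Between its broadcasts, the agents take gradient steps on a regularized Lagrangian and exchange states with their *essential neighbors*, the agents whose states enter their gradients. The one synchrony requirement is that all agents use the same dual variable.

This requirement can fail in simple ways. A broadcast may reach only part of the network before the cloud falls silent, or each agent may receive its own quantized or noisy copy. A numerical example in [1, Section VI] shows that stale dual values can sustain oscillations in the loop formed with the cloud. Hendrickson and Hale [2, Theorem 2] later showed that arbitrarily close multipliers can have distant Lagrangian minimizers, and they also require exact agreement. Neither work determines how agents behave while they hold different multipliers.

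This paper studies that regime. Each agent descends its own strongly convex Lagrangian, so the agents are playing a game. We show that a single number $\alpha^*$ separates two behaviors of this game. If the regularization parameter $\alpha$ exceeds $\alpha^*$, the agents converge on every problem (Theorems 2 and 3). If $\alpha<\alpha^*$, however small the gap, they can be made to follow any prescribed vector field (Theorem 4), and finding their rest point is as hard as finding a Nash equilibrium (Corollary 1).

We also show that $\alpha^*$ is governed by local disagreement (Theorem 1). For one constraint with curvature at most $L$, the agents converge whenever
$$\big|\sqrt{\mu^i}-\sqrt{\mu^k}\big|<2\sqrt{\alpha/L}\qquad\text{for all neighbors } i,k,$$
and the constant $2$ cannot be increased. Treating disagreement as a Lipschitz perturbation would instead require $|\mu^i-\mu^k|<2\alpha/L$ for all pairs of agents.

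Several lines of work are related. Player-dependent multipliers appear in Rosen's normalized equilibria [3]. Nabetani, Tseng and Fukushima [4] use an operator of the form studied here to parametrize generalized Nash equilibria. Recent work on dynamics without multiplier consensus [5] treats quadratic games and assumes strong monotonicity, whereas we determine when that property survives. For one constraint coupling all agents, our formula for $\alpha^*$ is a case of Strang's bound on Jordan products [6]. Our estimate for general graphs combines the double-commutator identity behind the IMS localization formula [7] with a Fourier proof of Bernstein's inequality.

The idea of placing arbitrary dynamics on an attracting invariant set is due to Smale [8], and universality of learning in matrix games appears in [9]. We also borrow the coupling $(z-z')^T\phi(z)$ from hardness proofs for min-max problems [10]. Here the players' costs are jointly convex and differ only in their multipliers, and the construction reaches the exact boundary of convergence. For arbitrary delays we use the nested sets of Bertsekas and Tsitsiklis [11, Chapter 6], without the diagonal dominance assumed in [2], [12] and, for pairwise objectives, in [13].

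Section II states the problem and defines $\alpha^*$, and Section III bounds it. Section IV describes the algorithm. Sections V and VI treat the two sides of the threshold. Section VII gives an example, and Section VIII concludes.

## II. Multi-Agent Optimization without Dual Agreement

We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\Pi_X$ is the Euclidean projection onto $X$.

### A. Problem Statement

Agent $i\in[N]$ controls $x_i\in X_i\subset\mathbb R^{n_i}$, and $X=X_1\times\dots\times X_N\subset\mathbb R^n$. The network seeks to minimize $f$ over $X$ subject to $g_j(x)\le0$ for $j\in[m]$. As in [1], it uses the regularized Lagrangian
$$\mathcal L(x,\mu)=f(x)+\frac\alpha2\|x\|^2+\mu^Tg(x)-\frac\beta2\|\mu\|^2,\qquad \alpha,\beta>0 .$$

Fix a connected graph $([N],E)$, edge sets $E_1,\dots,E_m\subset E$, and numbers $L_1,\dots,L_m>0$. A disconnected graph can be treated one component at a time. Let $V_j$ be the set of endpoints of edges in $E_j$.

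**Assumption 1.** Each $X_i$ is non-empty, compact and convex. The functions $f$ and $g_j$ are convex and $C^2$ on $\mathbb R^n$, and $g(\bar x)<0$ for some $\bar x\in X$. ◊

**Assumption 2.** For $i\ne k$, the Hessian block $\nabla^2_{x_ix_k}f$ vanishes unless $\{i,k\}\in E$, and $\nabla^2_{x_ix_k}g_j$ vanishes unless $\{i,k\}\in E_j$. Moreover, $\nabla^2g_j\preceq L_jI$. ◊

Thus $E$ contains all pairs of essential neighbors, and $E_j$ contains the pairs coupled by constraint $j$. A problem satisfying both assumptions is *admissible*. The dimensions $n_i$ and the curvature of $f$ are unrestricted.

### B. A Variational Inequality Formulation

Throughout, agent $i$ holds a fixed vector $\mu^i\in\mathbb R^m_+$. It descends along
$$F_i(x)=\nabla_{x_i}\mathcal L(x,\mu^i)=\nabla_{x_i}f(x)+\alpha x_i+\sum_{j}\mu^i_j\nabla_{x_i}g_j(x).$$
Let $F=(F_1,\dots,F_N)$, and let $\ell$ be a Lipschitz constant of $F$ on $X$.

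**Problem 1.** Find $x^*\in X$ such that $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. ◆

We call the solutions *rest points*. For any step size $\gamma>0$, they are the fixed points of
$$T(x)=\Pi_X[x-\gamma F(x)].$$

### C. The Critical Regularization

Let $D_j=\operatorname{diag}(\mu^1_j,\dots,\mu^N_j)$. Let $\mathcal H_j$ be the set of symmetric $N\times N$ matrices $H$ with $0\preceq H\preceq L_jI$ whose off-diagonal entries vanish outside $E_j$.

**Definition 1.** The *critical regularization* is
$$\alpha^*=\max\Big\{-\sum_{j}v^TD_jH_jv\ :\ v\in\mathbb R^N,\ \|v\|=1,\ H_j\in\mathcal H_j\Big\}\ \ge 0 .$$
We write $\sigma=\alpha-\alpha^*$. ◊

This number is the value of a semidefinite program. Indeed, put $\pi_i=v_i^2$ and $Y_j=\operatorname{diag}(v)H_j\operatorname{diag}(v)$. The objective becomes $-\sum_j\mathbf 1^TD_jY_j\mathbf 1$. The constraints say that $\pi$ is a probability vector, that $0\preceq Y_j\preceq L_j\operatorname{diag}(\pi)$, and that $Y_j$ has the sparsity pattern $E_j$.

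The same number serves for agents of any dimension. Let $\mathbf D_j=\operatorname{diag}(\mu_j^1I_{n_1},\dots,\mu_j^NI_{n_N})$.

**Lemma 1.** Let $\mathbf H_j$ be symmetric $n\times n$ matrices with $0\preceq\mathbf H_j\preceq L_jI$ whose off-diagonal blocks vanish outside $E_j$. Then $\sum_jy^T\mathbf D_j\mathbf H_jy\ge-\alpha^*\|y\|^2$ for all $y$. Consequently, every admissible problem satisfies
$$(F(x)-F(x'))^T(x-x')\ge\sigma\|x-x'\|^2 .\tag{1}$$

*Proof:* Write $y_i=v_iu_i$ with $v_i=\|y_i\|$ and $\|u_i\|=1$. Let $U$ be the $n\times N$ block diagonal matrix with blocks $u_i$. Then $U^TU=I$, $y=Uv$, $\mathbf D_jU=UD_j$, and $H_j:=U^T\mathbf H_jU\in\mathcal H_j$. Hence $y^T\mathbf D_j\mathbf H_jy=v^TD_jH_jv$, which proves the first claim.

The Jacobian of $F$ is $\alpha I+\nabla^2f+\sum_j\mathbf D_j\nabla^2g_j$. Integrating it along the segment from $x'$ to $x$ gives (1). ∎

## III. Bounds on the Critical Regularization

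### A. Exact Values

We begin with constraints that couple all the agents they involve.

**Proposition 1.** If each $E_j$ is the complete graph on $V_j$, then
$$\alpha^*=\max_\pi\sum_j\frac{L_j}2\bigg[\Big(\sum_{i\in V_j}\pi_i\Big)^{1/2}\Big(\sum_{i\in V_j}\pi_i(\mu_j^i)^2\Big)^{1/2}-\sum_{i\in V_j}\pi_i\mu^i_j\bigg],$$
where $\pi$ ranges over probability vectors. In particular, if $m=1$ and the smallest and largest multipliers on $V_1$ are $a<b$, then
$$\alpha^*=\frac{L_1(b-a)^2}{8(a+b)} .\tag{2}$$

*Proof:* Agents outside $V_j$ contribute non-negative terms to $v^TD_jH_jv$, so we may set their diagonal entries to zero. For any vectors $y,y'$,
$$\min_{0\preceq H\preceq LI}y^THy'=\tfrac L2\big(y^Ty'-\|y\|\|y'\|\big).$$
To see this, write $H=\frac L2(I+K)$ with $\|K\|\le1$. Equality holds for a symmetric orthogonal $K$ sending the direction of $y'$ to that of $-y$. Applying this to the restrictions of $D_jv$ and $v$ to $V_j$, with $\pi_i=v_i^2$, gives the first formula.

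For (2), we may take $\pi$ supported on $V_1$. Put $s^2=\sum_i\pi_i(\mu^i)^2$. Averaging $(\mu^i-a)(b-\mu^i)\ge0$ gives $\sum_i\pi_i\mu^i\ge(s^2+ab)/(a+b)$, with equality when $\pi$ charges only the extreme values. The maximum of $s-(s^2+ab)/(a+b)$ is $(b-a)^2/(4(a+b))$. It is attained at $s=(a+b)/2$, which such a $\pi$ realizes. ∎

### B. Bounds from Neighbor Disagreements

For a sparse constraint, the extreme multipliers may belong to distant agents, and (2) can greatly overestimate $\alpha^*$. The next lemma uses only differences across edges.

**Lemma 2.** Let $S=\operatorname{diag}(s_i)$ be real and let $0\preceq H\preceq LI$. Suppose that $H_{ik}=0$ whenever $|s_i-s_k|>\Delta$. Then
$$v^TS^2Hv\ge-\tfrac14L\Delta^2\|v\|^2\qquad\text{for all }v .$$

*Proof:* Put $K=H-\frac L2I$, so that $\|K\|\le L/2$. Since $\frac12(s_i^2+s_k^2)=s_is_k+\frac12(s_i-s_k)^2$,
$$v^TS^2Hv=(Sv)^TH(Sv)+\frac12\sum_{i,k}(s_i-s_k)^2v_iK_{ik}v_k .\tag{3}$$
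The first term is non-negative, and the second vanishes if $\Delta=0$. For $\Delta>0$ we use the Fourier series
$$\theta^2=\frac{\Delta^2}3+\frac{4\Delta^2}{\pi^2}\sum_{r\ge1}\frac{(-1)^r}{r^2}\cos\frac{r\pi\theta}\Delta,\qquad|\theta|\le\Delta .$$
The absolute values of its coefficients sum to $\Delta^2$. It applies to $\theta=s_i-s_k$ whenever $K_{ik}\neq0$.

For real $\xi$, put $u_k=e^{\mathrm i\xi s_k}v_k$. Then
$$\Big|\sum_{i,k}\cos\big(\xi(s_i-s_k)\big)v_iK_{ik}v_k\Big|=|u^*Ku|\le\tfrac L2\|v\|^2 .$$
Hence the sum in (3) has absolute value at most $\frac12L\Delta^2\|v\|^2$. ∎

**Theorem 1.** Let $\Delta_j=\max_{\{i,k\}\in E_j}\big|\sqrt{\mu_j^i}-\sqrt{\mu_j^k}\big|$, with $\Delta_j=0$ if $E_j$ is empty. Then
$$\alpha^*\le\frac14\max_{i\in[N]}\sum_{j:\,i\in V_j}L_j\Delta_j^2 .\tag{4}$$
Suppose that $m=1$ and that $\Delta_1>0$ is attained on an edge with multipliers $a<b$. Put $\omega=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)\le1$. Then, on every graph,
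$$\frac{L_1\Delta_1^2}{4(1+\omega^2)}\le\alpha^*\le\frac{L_1\Delta_1^2}4 .\tag{5}$$

*Proof:* Apply Lemma 2 to the principal submatrix of $H_j$ on $V_j$, with $s_i=\sqrt{\mu^i_j}$. The remaining agents contribute non-negative terms, so
$$-v^TD_jH_jv\le\tfrac14L_j\Delta_j^2\sum_{i\in V_j}v_i^2 .$$
Summing over $j$ gives (4), and with it the upper bound in (5).

Removing edges from $E_1$ cannot increase $\alpha^*$. Keep only the maximizing edge and apply (2). The identity $2(a+b)=(1+\omega^2)(\sqrt a+\sqrt b)^2$ turns (2) into the lower bound in (5). ∎

**Remark 1.** For one constraint, the worst edge determines $\alpha^*$ within a factor of at most $2$. This factor tends to $1$ as $b/a\to1$, so the constant $1/4$ is sharp. For example, take $L_1=1$ and $\alpha=0.01$. Neighbors may then hold the values $1$ and $1.4$. On a path of any length, agent $i$ may hold $(0.19\,i)^2$. The perturbation bound of Section I would confine the whole network to an interval of length $0.02$. ◊

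## IV. Asynchronous Optimization

Agent $i$ stores a vector $x^i\in X$. Its $i$th block is the agent's current state, and its neighbor blocks are the values most recently received. The other blocks do not enter $F_i$, and by convention they equal the true states. The vector of true states is $x$.

**Algorithm 1.** All agents start from a common $x(0)\in X$. When agent $i$ updates, it sets
$$x_i\leftarrow\Pi_{X_i}\big[x_i-\gamma F_i(x^i)\big].$$
When it receives a neighbor's state, it overwrites its stored copy. △

This is the primal law of [1] with $\mu^i$ in place of a common dual variable. We consider three schedules.

- *Simultaneous.* At each tick all agents update and then exchange states, so that $x(t+1)=T(x(t))$.
- *Random.* At each tick, independently of the past, agent $i$ updates with probability $p_i>0$. Each directed link then delivers the current state with probability at least $q>0$, independently of the past and of these updates. This includes the primal schedule simulated in [1].
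- *Totally asynchronous.* Update times and delays are arbitrary, and each link delivers messages in order. As in [1], a *cycle* ends once every agent has updated and all its neighbors have received an updated value.

## V. Convergence above the Threshold

### A. Simultaneous and Random Schedules

**Theorem 2.** If $\alpha>\alpha^*$, every admissible problem has a unique rest point $x^*$.

(a) Under the simultaneous schedule with $\gamma=\sigma/\ell^2$,
$$\|x(t)-x^*\|^2\le(1-\sigma^2/\ell^2)^t\|x(0)-x^*\|^2 .$$

(b) Under the random schedule with $\gamma\le\sigma q^3/(8N\ell^2)$ and $p=\min_ip_i$,
$$\mathbb E\|x(t)-x^*\|^2\le p^{-1}(1-\gamma\sigma p/2)^t\|x(0)-x^*\|^2,$$
and $x(t)\to x^*$ almost surely.

*Proof:* We may assume that $X$ is not a single point, so that $\sigma\le\ell$. By (1),
$$\|T(x)-T(x')\|^2\le(1-2\gamma\sigma+\gamma^2\ell^2)\|x-x'\|^2 .$$
The contraction principle gives existence, uniqueness and (a), as in [14, Chapter 12].

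For (b), define
$$y=x-x^*,\qquad R_i=F_i(x^i)-F_i(x^*),\qquad h_i=\Pi_{X_i}[x_i-\gamma F_i(x^i)]-x_i,$$
$$U=\sum_i\|y_i\|^2/p_i,\qquad W=\sum_i\|x^i-x\|^2 .$$
The projection inequality and the definition of $x^*$ give $(h_i+\gamma R_i)^T(y_i+h_i)\le0$. Therefore
$$\begin{aligned}\|y_i+h_i\|^2&\le\|y_i\|^2-\|h_i\|^2-2\gamma R_i^T(y_i+h_i)\\&\le\|y_i\|^2-\tfrac12\|h_i\|^2-2\gamma R_i^Ty_i+2\gamma^2\|R_i\|^2 .\end{aligned}$$
Also $\|R-(F(x)-F(x^*))\|\le\ell\sqrt W$. Using (1) and conditioning on the past, the next value of $U$ satisfies
$$\mathbb EU^+\le U-\tfrac12\|h\|^2-2\gamma\sigma\|y\|^2+2\gamma\ell\|y\|\sqrt W+4\gamma^2\ell^2(\|y\|^2+W).$$
The error in a stored copy of $x_k$ changes by at most $\|h_k\|$ and is then reset to zero with probability at least $q$. Hence
$$\mathbb EW^+\le(1-q)\big[(1+q)W+(1+q^{-1})N\|h\|^2\big]\le(1-q^2)W+\tfrac Nq\|h\|^2 .$$

Put $\Phi=U+\frac q{2N}W$ and use $2\ell\|y\|\sqrt W\le\sigma\|y\|^2+\ell^2W/\sigma$. The terms in $h$ cancel, leaving
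$$\mathbb E\Phi^+\le\Phi-(\gamma\sigma-4\gamma^2\ell^2)\|y\|^2-\Big(\frac{q^3}{2N}-\frac{\gamma\ell^2}\sigma-4\gamma^2\ell^2\Big)W .$$
By the choice of $\gamma$, the two coefficients are at least $\gamma\sigma/2$ and $q^3/(4N)$. Since $\|y\|^2\ge pU$ and $\gamma\sigma p\le q^2$, we obtain $\mathbb E\Phi^+\le(1-\gamma\sigma p/2)\Phi$.

The stated bound follows from $\|y\|^2\le\Phi$ and $\Phi(0)\le\|y(0)\|^2/p$. It is summable in $t$, which gives almost sure convergence. ∎

**Remark 2.** Let $(\hat x,\hat\mu)$ be the saddle point of $\mathcal L$. Adding the variational inequalities for $x^*$ and $\hat x$ and using (1) gives
$$\|x^*-\hat x\|\le\frac1\sigma\bigg(\sum_i\Big\|\sum_j(\mu^i_j-\hat\mu_j)\nabla_{x_i}g_j(\hat x)\Big\|^2\bigg)^{1/2}.$$
Agreement between neighbors thus ensures that the agents settle. The accuracy of their multipliers determines how close to $\hat x$ they settle. ◊

### B. Arbitrary Delays

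Total asynchrony needs further structure even when the multipliers agree. Take $f=\frac12(x_1+x_2+x_3)^2$ on $[-1,1]^3$, with $\alpha<1$ and zero multipliers. Agents that start at $(1,1,1)$ and compute long enough between exchanges alternate between $\pm(1,1,1)$. (The general claim in [1] rests on its Lemma 4, which bounds an induced block-maximum norm by the spectral norm. A planar rotation by $\pi/4$ violates that bound, and we do not use it.)

**Assumption 3.** The set $X$ is a box. The cost $f$ is a sum of convex $C^2$ functions of at most two scalar coordinates each. Each $g_j$ is such a sum in which different terms use disjoint coordinates. ◊

This covers Example 1 and the counterexample of [1], as well as proximity constraints $\|x_i-x_k\|^2\le c$. We show that the same threshold then suffices under arbitrary delays.

For a box $B$, let $B_r^+$ and $B_r^-$ be the faces on which coordinate $r$ is largest and smallest.

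**Lemma 3.** Let $\varphi:\mathbb R^2\to\mathbb R$ be convex and $C^2$. Let $B$ be a box with side lengths $w=(w_1,w_2)$, and put
$$A_r=\min_{B_r^+}\partial_r\varphi-\max_{B_r^-}\partial_r\varphi,\qquad r=1,2 .$$

(a) We have $w^TA\ge0$.

(b) If $\nabla^2\varphi\preceq LI$ on $\mathbb R^2$, then $A=Hw$ for some $0\preceq H\preceq LI$.

*Proof:* (a) By continuity and rescaling, it suffices to take the unit square and prove that
$$\sum_{r=1}^2\big[\partial_r\varphi(P_r^+)-\partial_r\varphi(P_r^-)\big]\ge0\tag{6}$$
for points $P_r^\pm\in B_r^\pm$ that are not corners. These points span a convex quadrilateral $Q$ with diagonals $P_1^-P_1^+$ and $P_2^-P_2^+$.

Interpolate the vertex values of $\varphi$ linearly along each diagonal. After swapping coordinates if necessary, the first interpolant is at most the second where the diagonals cross. Subtracting an affine function changes neither this comparison nor (6). We may therefore assume that $\varphi$ vanishes at $P_1^\pm$ and $P_2^-$, and then $\varphi(P_2^+)\ge0$.

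Let $\lambda(x)$ be the signed vertical height of $x$ above the first diagonal, whose slope $\kappa$ satisfies $|\kappa|<1$. Put $c=\varphi(P_2^+)/\lambda(P_2^+)\ge0$. Convexity on the two triangles of $Q$ gives $\varphi\le c\max\{\lambda,0\}$ on $Q$, with equality at the vertices. At each vertex the inward normal of the square points into $Q$. Comparing derivatives along these normals gives
$$\partial_1\varphi(P_1^+)\ge-c\max\{\kappa,0\},\qquad\partial_1\varphi(P_1^-)\le c\max\{-\kappa,0\},$$
$$\partial_2\varphi(P_2^+)\ge c,\qquad\partial_2\varphi(P_2^-)\le0 .$$
The sum in (6) is therefore at least $c(1-|\kappa|)\ge0$.

(b) Fix $L'>L$ and let $\psi=\frac{L'}2\|\cdot\|^2-\varphi$. Its Hessian lies between $(L'-L)I$ and $L'I$. With $\psi^*$ its convex conjugate, the function $\chi=L'\psi^*-\frac12\|\cdot\|^2$ is thus convex and $C^2$. It satisfies $\nabla\chi(\nabla\psi(x))=\nabla\varphi(x)$.

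Let $B'$ be the smallest box containing $\nabla\psi(B)$. Since $\partial_r\psi$ increases in coordinate $r$, its extrema over $B$ occur at the two points defining $A_r$. Their images under $\nabla\psi$ lie on the corresponding faces of $B'$, and $B'$ has side lengths $L'w-A$.

Part (a), applied to $\chi$ on $B'$, now gives $(L'w-A)^TA\ge0$. Letting $L'\downarrow L$ yields $\|A\|^2\le Lw^TA$. Take $H=AA^T/(w^TA)$, or $H=0$ if $A=0$. ∎

**Theorem 3.** Let Assumptions 1–3 hold, with $\alpha>\alpha^*$ and $\gamma\le1/\ell$. Under any totally asynchronous schedule, at all times after $c$ cycles,
$$\|x-x^*\|\le(1-\gamma\sigma)^{c/2}\operatorname{diam}X .$$

*Proof:* Let $B(0)=X$, and let $B(s+1)$ be the smallest box containing $T(B(s))$. By induction these boxes are nested and contain $x^*$. Let $w$ and $w'$ be the vectors of side lengths of $B=B(s)$ and $B(s+1)$.

For each scalar coordinate $r$, the function $x_r-\gamma F_r(x)$ is non-decreasing in $x_r$ on $X$. Projection onto an interval does not increase lengths, so
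$$w'_r\le w_r-\gamma a_r,\qquad a_r:=\min_{B_r^+}F_r-\max_{B_r^-}F_r .$$

We bound $w^Ta$ from below term by term, using that the multipliers are non-negative. The regularizer contributes $\alpha\|w\|^2$. Terms in one coordinate contribute non-negatively, as do the two-coordinate terms of $f$ by Lemma 3(a).

A two-coordinate term of $g_j$ that joins agents not adjacent in $E_j$ has zero mixed derivative, so it splits into one-coordinate terms. Apply Lemma 3(b) to the remaining terms of $g_j$. Their coordinates are disjoint, so the resulting matrices, padded with zeros, form a matrix $\mathbf H_j$ as in Lemma 1. Thus
$$w^Ta\ge\alpha\|w\|^2+\sum_jw^T\mathbf D_j\mathbf H_jw\ge\sigma\|w\|^2 .$$
Since $0\le w'\le w$, we obtain $\|w'\|^2\le w^Tw'\le(1-\gamma\sigma)\|w\|^2$.

Finally, suppose that all states, stored copies and messages in transit lie in the corresponding factors of $B(s)$. Every later update produces a value in a factor of $B(s+1)\subset B(s)$. By the end of the next cycle every link has delivered such a value, and in-order delivery leaves no older message behind. By induction, $x\in B(c)$ after $c$ cycles. ∎

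## VI. Non-Convergence below the Threshold

We now show that every $\alpha<\alpha^*$ permits arbitrary dynamics, even with no primal asynchrony.

**Theorem 4.** Let $0<\alpha<\alpha^*$. There are a unit vector $v\in\mathbb R^N$ with positive entries and a constant $\ell\ge1$ with the following property.

Let $d\ge1$, let $Z\subset\mathbb R^d$ be non-empty, compact and convex, and let $\phi:\mathbb R^d\to\mathbb R^d$ be $C^2$. Then there are $\eta>0$ and an admissible problem with $X_i=v_iZ$ and $\ell$-Lipschitz $F$ such that, for every $\gamma\in(0,1/\ell^2]$:

(a) The set $\Gamma=\{v\otimes z:z\in Z\}$ attracts all of $X$:
$$\operatorname{dist}(T(x),\Gamma)^2\le(1-\gamma)\operatorname{dist}(x,\Gamma)^2 .$$

(b) On $\Gamma$ the agents execute the projected Euler scheme for $\dot z=\phi(z)$:
$$T(v\otimes z)=v\otimes\Pi_Z[z+\gamma\eta\,\phi(z)] .$$

If $\phi$ is linear with norm at most $1$, then $f$ and the $g_j$ can be taken quadratic, with $\eta$ independent of $d$, $Z$ and $\phi$.

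*Proof:* We first build a quadratic problem for which every point of $\Gamma$ is at rest, and then perturb it.

*Step 1: the constraints.* By Definition 1, there are a unit vector $v$ and matrices $H_j\in\mathcal H_j$ such that
$$v^TMv<0,\qquad M:=\alpha I+\sum_jD_jH_j .$$
The inequality is strict. We may therefore move $H_j$ slightly toward $\frac{L_j}2I$ and perturb $v$, so that $0\prec H_j\prec L_jI$ and no entry of $v$ vanishes. Conjugating by a diagonal sign matrix, we may assume that all $v_i>0$.

Some $E_j$ contains an edge whose endpoints hold different values of multiplier $j$. Otherwise each $D_j$ would commute with $H_j$, giving $v^TMv\ge\alpha$. Relabel so that such an edge $e_0$ lies in $E_1$.

*Step 2: the cost.* Orient the edges of $E$. For $e=(i,k)$, let $a_e\in\mathbb R^N$ have entries $1/v_i$ at $i$, $-1/v_k$ at $k$, and zero elsewhere. The graph is connected, so these vectors span $v^\perp$. Define
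$$C=-\operatorname{diag}\Big(\frac{(Mv)_i}{v_i}\Big)+K\sum_{e\in E}a_ea_e^T,\qquad J=C+M .$$
For every $K$ we have $Jv=0$ and $v^TCv=-v^TMv>0$. The matrix multiplying $K$ annihilates $v$ and is positive definite on $v^\perp$. We can therefore fix $K$ so large that
$$C\succ0\qquad\text{and}\qquad y^TJy\ge2\|y\|^2\quad\text{for all }y\perp v .\tag{7}$$
Set $\ell=\|J\|+1$.

*Step 3: inserting the vector field.* For $e_0=(i,k)$ we have $v^TD_1a_{e_0}=\mu^i_1-\mu^k_1\ne0$. Choose $\tau$ with $\tau v^TD_1a_{e_0}=-1$. Then $v+\tau D_1a_{e_0}$ is orthogonal to $v$, so there are numbers $\tau_e$ with
$$\sum_{e\in E}\tau_ea_e+\tau D_1a_{e_0}=-v .\tag{8}$$

Let $\psi:\mathbb R^{2d}\to\mathbb R$ be a $C^2$ function with bounded Hessian that equals $(z-z')^T\phi(z)$ near $Z\times Z$. A smooth cutoff provides one, and no cutoff is needed for linear $\phi$. For $e=(i,k)$, put $\psi_e(x)=\psi(x_i/v_i,x_k/v_k)$. Then
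$$\nabla\psi_e(v\otimes z)=a_e\otimes\phi(z)\qquad\text{for }z\in Z .\tag{9}$$
Define
$$\begin{aligned}f(x)&=\tfrac12x^T(C\otimes I_d)x+\eta\sum_{e\in E}\tau_e\psi_e(x),\\g_1(x)&=\tfrac12x^T(H_1\otimes I_d)x+\eta\tau\psi_{e_0}(x)-b,\\g_j(x)&=\tfrac12x^T(H_j\otimes I_d)x-b\qquad(j\ge2).\end{aligned}$$
The constant $b$ does not enter $F$ and is chosen to satisfy Slater's condition. These functions have the required sparsity. Since $C\succ0$ and $0\prec H_j\prec L_jI$, the problem is admissible for small $\eta$.

Its operator is
$$F(x)=(J\otimes I_d)x+\eta R(x),\qquad R=\sum_e\tau_e\nabla\psi_e+\tau(D_1\otimes I_d)\nabla\psi_{e_0} .$$
Decrease $\eta$ until $\eta R$ is $1$-Lipschitz, so that $F$ is $\ell$-Lipschitz. The restrictions on $\eta$ depend on $d$, $Z$ and $\phi$ only through a bound on $\|\nabla^2\psi\|$. For linear $\phi$ of norm at most $1$, this norm is at most $3$.

By (8), (9) and $Jv=0$,
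$$F(v\otimes z)=-\eta\,v\otimes\phi(z).\tag{10}$$
Since $\Pi_{v_iZ}[v_iy]=v_i\Pi_Z[y]$, part (b) follows.

*Step 4: attraction.* Let $P$ be the orthogonal projector onto $v^\perp\otimes\mathbb R^d$. For every $y\in\mathbb R^{Nd}$,
$$\|Py\|^2=\sum_{i<k}v_i^2v_k^2\,\|y_i/v_i-y_k/v_k\|^2 .$$
The map $\Pi_X$ applies the same non-expansive map $\Pi_Z$ to each $y_i/v_i$. Hence $\|P\,\Pi_X[y]\|\le\|Py\|$.

Write $x\in X$ as $v\otimes\bar z+w$ with $w=Px$. The point $\bar z=\sum_iv_i^2(x_i/v_i)$ lies in $Z$, so $\operatorname{dist}(x,\Gamma)=\|w\|$. By (10), $PF(x)=P(F(x)-F(v\otimes\bar z))$. Together with (7), this gives
$$w^TPF(x)\ge\|w\|^2,\qquad\|PF(x)\|\le\ell\|w\| .$$
Therefore
$$\|PT(x)\|^2\le\|w-\gamma PF(x)\|^2\le(1-2\gamma+\gamma^2\ell^2)\|w\|^2\le(1-\gamma)\|w\|^2,$$
which is (a). ∎

The obstruction applies to any algorithm for Problem 1. We use the theorem of Chen, Deng and Teng [15]: for an $s\times s$ bimatrix game with payoffs in $[0,1]$, it is PPAD-hard to find mixed strategies from which neither player can gain more than $1/s$ by deviating.

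**Corollary 1.** Fix the graphs, rational multipliers, rational bounds $L_j$, and a rational $\alpha\in(0,\alpha^*)$. There are constants $\ell$ and $\gamma$ for which the following task is PPAD-hard. Given an admissible problem with quadratic $f$ and $g_j$, polytopes $X_i\subset\mathbb R^d$ and $\ell$-Lipschitz $F$, find $x\in X$ with $\|x-T(x)\|\le d^{-3}$.

*Proof:* Given payoff matrices $A$ and $B$, put $d=2s$ and let $Z$ be the product of the two strategy simplices. The linear map
$$\phi(z_1,z_2)=s^{-1}(Az_2,\,B^Tz_1)$$
has norm at most $1$. Apply Theorem 4. Its constants do not depend on the game. They may be chosen rational, because the inequalities involved have slack and rational points are dense in the unit sphere. The reduction thus takes polynomial time.

Suppose that $\|x-T(x)\|\le\varepsilon$, and write $x=v\otimes\bar z+w$. Part (a) gives $\|w\|\le(1-\gamma/2)\|w\|+\varepsilon$, so $\|w\|\le2\varepsilon/\gamma$. The map $I-T$ is $3$-Lipschitz. By part (b), the point $z'=\Pi_Z[\bar z+\gamma\eta\phi(\bar z)]$ therefore satisfies $\|z'-\bar z\|\le7\varepsilon/\gamma$.

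For $y\in Z$, the projection inequality gives $\gamma\eta\,\phi(\bar z)^T(y-z')\le(z'-\bar z)^T(y-z')$. Since $\operatorname{diam}Z\le2$ and $\|\phi(\bar z)\|\le2$,
$$\max_{y\in Z}\phi(\bar z)^T(y-\bar z)\le\Big(\frac2{\gamma\eta}+2\Big)\frac{7\varepsilon}\gamma .$$
The left side is $1/s$ times the sum of the two players' best gains from deviating. With $\varepsilon=d^{-3}$ these gains are $O(s^{-2})$, which is below $1/s$ for large $s$. ∎

For $\alpha>\alpha^*$, in contrast, Theorem 2(a) reaches residual $\varepsilon$ in $O\big((\ell/\sigma)^2\log(\operatorname{diam}X/\varepsilon)\big)$ steps.

**Remark 3.** The construction uses two coupled functions, the cost and a constraint, and one does not suffice. Suppose that $m=1$, $f=\sum_if_i(x_i)$ and all $\mu^i>0$. Then $F_i=\mu^i\nabla_{x_i}\Psi$ for the strongly convex function
$$\Psi=g+\sum_i\frac1{\mu^i}\Big(f_i+\frac\alpha2\|x_i\|^2\Big),$$
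which is the reweighting used by Rosen [3]. The simultaneous iteration is then projected gradient descent with agent-specific step sizes, and it converges for small $\gamma$ whatever the disagreement. The counterexample of [1] has a separable cost and one constraint, so its oscillation cannot be explained by unequal positive multipliers held fixed. ◊

## VII. A Worked Example

Identify $\mathbb R^2$ with $\mathbb C$, and let two agents have states in the unit disk. Take $f(x)=\frac12x^*Cx$ and $g(x)=\frac12x^*Hx-1$, where $x^*$ here denotes the conjugate transpose and
$$C=\begin{pmatrix}158&-130-2\mathrm i\\-130+2\mathrm i&107\end{pmatrix},\qquad H=\begin{pmatrix}10&-20+\mathrm i\\-20-\mathrm i&41\end{pmatrix}.$$
The determinants are $2$ and $9$, so both functions are strongly convex, and we may take $L_1=51$. With $\mu^1=3$ and $\mu^2=1$, formula (2) gives $\alpha^*=51/8$. Theorem 2 guarantees convergence for every larger $\alpha$.

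For $\alpha=1$,
$$F(x)=\begin{pmatrix}189&-190+\mathrm i\\-150+\mathrm i&149\end{pmatrix}x .$$
Both rows sum to $-1+\mathrm i$. From any start $x_1=x_2=z\ne0$, simultaneous updates keep the two states equal and apply
$$z\leftarrow\Pi_{\{|z|\le1\}}\big[(1+\gamma-\gamma\mathrm i)z\big].$$
For every step size, the agents spiral out to the unit circle and rotate on it forever.

## VIII. Conclusion

Agents holding different dual variables exhibit a sharp transition at the regularization level $\alpha^*$. Above it they converge on every admissible problem, and approximate agreement between neighbors is enough to stay above it. Below it they can reproduce arbitrary smooth dynamics, and their rest points are PPAD-hard to find. These results concern the primal iteration while the dual values are held fixed. They do not settle convergence of the full loop with a cloud that keeps updating, where delayed feedback is a separate source of instability.
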